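# Optimal Inapproximability of Multiclass Logistic Regression over Two Intersecting ℓ₁ or ℓ∞ Wasserstein Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Intersecting two Wasserstein balls lets a distributionally robust classifier use auxiliary data, and Selvi et al. (2025) give a tractable relaxation of the resulting problem for binary logistic regression. We determine how far this approach extends to $C$ classes, where the optimal worst-case loss lies in $[0,\log C]$ and uniform guessing attains $\log C$. If features are compared in the $\ell_1$- or $\ell_\infty$-norm and $C$ is part of the input, then for every fixed $\delta\in(0,1/2)$: *(i)* it is NP-hard to distinguish an optimal loss of at most $\delta\log C$ from one of at least $(1-\delta)\log C$; *(ii)* unless P = NP, no deterministic polynomial-time algorithm finds a logistic model of loss at most $(1-\delta)\log C$, even when one of loss at most $\delta\log C$ exists. Both statements hold without adversarial attacks, where a single ball is tractable. The proof shows that two nearly tangent balls encode Körner's graph entropy. For $\ell_q$-norms with fixed rational $1<q<\infty$, no attacks, and polynomially bounded parameters and coefficients, we instead achieve additive error $\delta\log C$ in polynomial time.

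## 1 INTRODUCTION

A classifier trained on few samples can be protected against overfitting by minimizing its worst-case expected loss over a Wasserstein ball around the empirical distribution. For logistic regression (LR), this *distributionally robust optimization* (DRO) problem is a small convex program (Shafieezadeh-Abadeh et al., 2015). When an auxiliary dataset is available, Selvi et al. (2025) reduce its conservatism by intersecting the ball with a second one, while also accounting for adversarial attacks. For binary labels, they derive a tractable convex relaxation that bounds the worst-case loss from above. They propose other loss functions as the next step.

The most widely used candidate is the multiclass logloss, and there are reasons to expect a positive answer. Without attacks, multiclass LR over one ball is tractable. Two balls are tractable for every loss that is an explicit maximum of affine functions (Rychener et al., 2024). One may therefore hope that the combination admits at least a reasonable approximation.

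Our main result shows that it does not, when features are compared in the $\ell_\infty$-norm or in the $\ell_1$-norm used in the experiments of Selvi et al. (2025). With $C$ classes, the model that ignores its input has loss $\log C$. We prove that, unless P = NP, no deterministic polynomial-time algorithm can always improve on this by a fixed fraction, even if the optimal loss is promised to be an arbitrarily small fixed fraction of $\log C$. The barrier applies separately to computing a valid bound on the loss and to finding a good model. It needs a growing number of classes, but only one sample per class in each dataset.

The source of the difficulty is geometric. Under these two norms, the shortest paths between two points fill a high-dimensional region. Two nearly tangent balls can thus confine each class to a prescribed face of a cube while letting it move freely there. We choose the faces so that a set of classes can be confused exactly when it is independent in a given graph.

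We also show that the choice of norm is essential. For fixed rational $q\in(1,\infty)$ and in the absence of attacks, any fixed fraction of $\log C$ is achievable as an additive error. The algorithm is polynomial when the parameters and the model coefficients are polynomially bounded, as they are in our hard instances.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 compares one ball with two. Section 5 contains the lower bound, and Section 6 treats the remaining norms. Notation and proofs are in the appendices.

## 2 RELATED WORK

**Intersecting ambiguity sets.** Awasthi et al. (2022) and Selvi et al. (2025) approximate binary LR over two balls. Wang et al. (2024) and Rychener et al. (2024) give exact reformulations for piecewise concave losses, and Şen et al. (2026) develop decision rule approximations for general intersections. Rychener et al. (2024) prove NP-hardness when the number of balls is part of the input, whereas we use two. Selvi et al. (2025, Proposition 2) assert that their binary problem is NP-hard. Their argument places it inside an NP-hard class, rather than reducing a hard problem to it, and gives no approximation gap. We do not use that statement.

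**Multiclass DRO.** Chen and Paschalidis (2020) study relaxations of multiclass LR over a single ball. Robust log-sum-exp constraints with polyhedral uncertainty are known to be intractable (Chassein and Goerigk, 2019). In our setting the support is unrestricted, all constraints on the adversary arise from two transport budgets, and the coefficients of the log-sum-exp function are chosen by the learner. To our knowledge, no inapproximability result was known for this training problem.

**Graph entropy and robust classification.** Graph entropy is due to Körner (1973), and the duality behind our use of it is due to Csiszár et al. (1990). The closest precedent is Bhagoji et al. (2021), who express the best adversarial cross-entropy of an unrestricted binary classifier through the entropy of a bipartite conflict graph, and compute it efficiently. We realize arbitrary graphs through intersecting balls and show that a linear model nearly attains the entropy bound. Representing graphs by boxes goes back to Roberts (1969).

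**Tools.** We reduce from the coloring gap of Feige and Kilian (1998), derandomized by Zuckerman (2007). Our list pruning follows the arguments for selective and membership comparable sets (Selman, 1979; Ogihara, 1995). Our algorithm uses Maurey's sampling method (Pisier, 1981) followed by enumeration, as in Barman (2015).

## 3 PRELIMINARIES

A data point is $\xi=(x,y)\in\Xi:=\mathbb R^n\times[C]$, where $C\ge2$. A model is a matrix $B=(\beta_1,\dots,\beta_C)\in\mathbb R^{n\times C}$. Its logloss, and its adversarial loss under $\ell_p$-attacks of strength $\alpha\ge0$, are
$$\ell_B(x,y):=\log\sum_{c\in[C]}\exp\big((\beta_c-\beta_y)^\top x\big),\qquad \ell^\alpha_B(x,y):=\sup_{\|z\|_p\le\alpha}\ell_B(x+z,y).$$

**Definition 1.** For $q\in[1,\infty]$ and $\kappa>0$, let $d(\xi,\xi'):=\|x-x'\|_q+\kappa\,\mathbb 1[y\ne y']$. The Wasserstein distance $\mathrm W(\mathbb Q,\mathbb Q')$ is the minimum of $\mathbb E\,d(\xi,\xi')$ over couplings of $\mathbb Q$ and $\mathbb Q'$. The closed ball of radius $\varepsilon$ around $\mathbb P$ is $\mathfrak B_\varepsilon(\mathbb P)$.

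**Training over the intersection.** Let $\mathbb P_N$ and $\widehat{\mathbb P}_{\widehat N}$ be the empirical distributions of the training samples $\xi^i$ and the auxiliary samples $\widehat\xi^j$. For radii $\varepsilon,\widehat\varepsilon>0$, we study
$$\mathrm{OPT}:=\inf_B F(B),\qquad F(B):=\sup_{\mathbb Q\in\mathfrak B_\varepsilon(\mathbb P_N)\cap\mathfrak B_{\widehat\varepsilon}(\widehat{\mathbb P}_{\widehat N})}\mathbb E_{\mathbb Q}[\ell^\alpha_B(x,y)].\tag{Inter-ARO}$$
For $C=2$, this is the problem of Selvi et al. (2025). We assume throughout that the *overlap*
$$\sigma:=\varepsilon+\widehat\varepsilon-\mathrm W(\mathbb P_N,\widehat{\mathbb P}_{\widehat N})$$
is positive, so the intersection is nonempty. Since $F(0)=\log C$, we have $0\le\mathrm{OPT}\le\log C$.

**Definition 2.** An instance with rational data is *$L$-bounded* if $N,\widehat N,n,C,\kappa,\varepsilon,\widehat\varepsilon,1/\varepsilon,1/\widehat\varepsilon,1/\sigma$ and the absolute values of all features are at most $L$. We write $\mathrm{OPT}_L$ for the minimum of $F$ over matrices with entries in $[-L,L]$.

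**Graph entropy.** For a graph $G$ on the vertex set $[C]$, let $\chi(G)$ be its chromatic number and $\operatorname{ind}(G)$ its independence number. Its entropy under the uniform distribution is
$$H(G):=\min_\mu\ \frac1C\sum_{v\in[C]}\log\frac1{\mu(\{I:v\in I\})},$$
where $\mu$ ranges over distributions on independent sets. Drawing a uniformly random color class shows that $H(G)\le\log\chi(G)$.

**Fact 1** (Feige and Kilian, 1998; Zuckerman, 2007). *For every $\gamma>0$, there is a polynomial-time map from Boolean formulas to graphs $G$ with $m\ge2$ vertices such that $\chi(G)\le m^\gamma$ if the formula is satisfiable, and $\operatorname{ind}(G)\le m^\gamma$ otherwise.*

This is the gap behind the inapproximability of the chromatic number in those papers. They bound the fractional chromatic number, which is within a factor $1+\log m$ of $\chi(G)$ (Lovász, 1975).

## 4 MULTICLASS LR OVER ONE BALL

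Let $F_1(B)$ be the worst-case loss over $\mathfrak B_\varepsilon(\mathbb P_N)$ alone, and let $\operatorname{Lip}(B):=\max_{c,c'}\|\beta_c-\beta_{c'}\|_{q^\star}$. The standard argument for Lipschitz losses (Shafieezadeh-Abadeh et al., 2015, 2019) applies to any number of classes.

**Observation 1.** *If $\alpha=0$, then*
$$F_1(B)=\min_{\lambda\ge\operatorname{Lip}(B)}\ \varepsilon\lambda+\frac1N\sum_{i=1}^N\max_{c\in[C]}\big\{\ell_B(x^i,c)-\lambda\kappa\,\mathbb 1[c\ne y^i]\big\}.$$

Without attacks, minimizing $F_1$ is therefore a convex program of polynomial size. The next observation limits what a second ball can add.

**Observation 2.** *If $\varepsilon\le\widehat\varepsilon$, then every $B$ satisfies $\min\{\frac12,\frac{\sigma}{2\varepsilon}\}\,F_1(B)\le F(B)\le F_1(B)$.*

The intersection can thus improve on the smaller ball by more than a constant factor only when the balls are nearly tangent. Our hard instances lie in this regime.

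## 5 MAIN RESULT

Fix $q\in\{1,\infty\}$, $p\in[1,\infty]$, and rational $\alpha\ge0$ and $\kappa>0$. We associate an instance with each graph $G=([C],E)$.

Orient the edges arbitrarily and index coordinates by $\{0\}\cup E$. Let $e_0$ be the unit vector of coordinate $0$. Let $g_v$ have entry $+1$ on edges leaving $v$, entry $-1$ on edges entering $v$, and zeros elsewhere. With entrywise absolute values and inequalities, put
$$s_v:=e_0+g_v,\qquad f_v:=\mathbf 1-|s_v|,\qquad X_v:=\{u:\ s_v-f_v\le u\le s_v+f_v\}.$$
Each $X_v$ is a face of the cube. Faces of adjacent vertices are disjoint, while the faces of an independent set $I$ share the point $u^I:=e_0+\sum_{v\in I}g_v$. Define:

| | $x^v$ | $\widehat x^v$ | $r_v$ |
|---|---|---|---|
| $q=1$ | $(s_v-f_v,\ -s_v-f_v)$ | $(s_v+f_v,\ -s_v+f_v)$ | $2\lVert f_v\rVert_1$ |
| $q=\infty$ | $(s_v+\lvert s_v\rvert,\ -1)$ | $(s_v-\lvert s_v\rvert,\ 1)$ | $1$ |

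Let $\bar r$ be the average of the $r_v$, and set
$$M:=\max\{1,\lceil8\alpha C^3\rceil\},\qquad K:=\max\{1,2M/\kappa\},\qquad \sigma_G:=1/(5KC^3).$$
The *instance of $G$* has training samples $(Mx^v,v)$ and auxiliary samples $(M\widehat x^v,v)$ for $v\in[C]$. Its radii are $\varepsilon=\widehat\varepsilon=M(\bar r+\sigma_G/2)$. Without attacks, $M=1$ and all features lie in $\{0,\pm1,\pm2\}$.

**Proposition 1.** *For some $L$ polynomial in $C$, the instance of $G$ is $L$-bounded and has the following properties.*

*(i) If $\nu\in[1/C,1]^C$ satisfies $\sum_{v\in I}\nu_v\le1$ for all independent sets $I$, then $\mathrm{OPT}_L\le\frac1C\sum_v\log(1/\nu_v)+3/C$.*

*(ii) We have $\log C-H(G)\le\mathrm{OPT}\le\mathrm{OPT}_L\le\log C-H(G)+3/C$.*

Together with Fact 1, this makes the optimal value hard to estimate. It leaves open that a good model is easy to find and merely hard to certify. To exclude this, we show that every good model reveals information about the graph.

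**Proposition 2.** *Let $G$ be the disjoint union of graphs $G_1,\dots,G_k$ with $m$ vertices each, where $k\ge2$. From any rational model $B$ for the instance of $G$, one can compute in polynomial time an index $j$ such that*
$$F(B)\ge\Big(1-\frac1k\Big)\log\frac{m}{2\chi(G_j)}.$$

A model with small loss thus identifies a graph $G_j$ with large chromatic number, although we never evaluate that loss. Repeated use of this information decides satisfiability.

**Theorem 1 (main).** *Fix $q\in\{1,\infty\}$, $p\in[1,\infty]$, rational $\alpha\ge0$ and $\kappa>0$, and $\delta\in(0,1/2)$. The following hold for Inter-ARO with $C$ part of the input, even on instances that have one sample per class in each dataset and are $L$-bounded with $L$ polynomial in $C$.*

*(i) It is NP-hard to distinguish $\mathrm{OPT}_L\le\delta\log C$ from $\mathrm{OPT}\ge(1-\delta)\log C$.*

*(ii) Unless P = NP, no deterministic polynomial-time algorithm returns a model $B$ with $F(B)\le(1-\delta)\log C$ on every instance with $\mathrm{OPT}_L\le\delta\log C$.*

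Up to the arbitrary constant $\delta$, these gaps cover the entire range of the optimal value. Part (i) immediately limits all safe relaxations, including those based on static or affine decision rules.

**Corollary 1.** *In the setting of Theorem 1, suppose that P ≠ NP. For every upper bound $U\ge\mathrm{OPT}$ computable in deterministic polynomial time, some instance has $U\ge(1-\delta)\log C$ and $\mathrm{OPT}\le\delta\log C$.*

**Remark 1.** The particular relaxation of Selvi et al. (2025, Theorem 1) fails in this way already for two classes, unconditionally. In their notation, take $q=\kappa=1$, $\alpha=0$, the samples $x^1=(1,2)$ and $\widehat x^1=(1,-2)$ with label $+1$, and $\varepsilon=\widehat\varepsilon=2+\sigma/2$.

The relaxation imposes $\|\beta-z\|_\infty\le\lambda$ and $\|z\|_\infty\le\widehat\lambda$. Its objective is at least $2(\lambda+\widehat\lambda)+\log(1+e^{-t})$, where $t=(\beta-z)^\top x^1+z^\top\widehat x^1\le3(\lambda+\widehat\lambda)$. Since $\log(1+e^{-t})\ge\log2-t/2$, it returns $\beta=0$ with value $\log2$.

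However, adding the two transport constraints gives $\mathbb E\big[|x_1-1|+\mathbb 1[y=-1]\big]\le\sigma/2$ on the intersection. The model $\beta=(b,0)$ with $b\ge0$ thus has worst-case loss at most $e^{-b}+b\sigma/2$. For $b=\log(1/\sigma)$, this tends to zero with $\sigma$.

## 6 CHOOSING THE NORM

The barrier disappears for the norms strictly between $\ell_1$ and $\ell_\infty$.

**Theorem 2.** *Fix a rational $q\in(1,\infty)$ and let $\alpha=0$. Given $L$, an $L$-bounded instance and $\delta\in(0,1)$, a deterministic algorithm computes a model $B$ and a number $U$ with*
$$F(B)\le U\le\mathrm{OPT}_L+\delta\log C.$$
*Its running time is $C^{\mathcal O_q(\delta^{-\max\{1,q-1\}})}$ times a polynomial in $L$, $1/\delta$ and the input length.*

For these norms, a nearly worst-case feature vector can be computed from a number of class vectors $\beta_c$ that depends only on $q$ and $\delta$. The algorithm enumerates all such choices.

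Theorems 1 and 2 give a dichotomy for instances without attacks and with $L$ polynomial in the input length. For rational $1<q<\infty$, every fixed fraction of $\log C$ is achievable in polynomial time as an additive error for $\mathrm{OPT}_L$. For $q\in\{1,\infty\}$, no deterministic polynomial-time training algorithm achieves a fixed fraction below one, unless P = NP.

## 7 CONCLUSIONS

Under the $\ell_1$- and $\ell_\infty$-norms, a second Wasserstein ball turns multiclass LR into a problem on which, unless P = NP, deterministic efficient training cannot be guaranteed to beat uniform guessing by a fixed fraction. Without attacks and with polynomially bounded parameters, the intermediate norms admit an additive approximation scheme. The norm of the transport cost therefore decides whether the approach of Selvi et al. (2025) extends to many classes with guarantees.

Our lower bound concerns worst-case data and a growing number of classes, and it does not contradict good performance on benchmarks. We leave open whether Theorem 2 extends to $\alpha>0$, and whether its dependence on $L$ can be made polylogarithmic.

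## A NOTATION

Logarithms are natural and $[C]=\{1,\dots,C\}$. The exponent conjugate to $q$ is $q^\star$, and the convex conjugate of a function $\varphi$ is $\varphi^*$. We write $\nu(I)=\sum_{v\in I}\nu_v$ and $W=\mathrm W(\mathbb P_N,\widehat{\mathbb P}_{\widehat N})$. Mixing couplings shows that $\mathrm W$ is convex in each argument. In particular, $(1-t)\mathbb P_N+t\widehat{\mathbb P}_{\widehat N}$ is within $tW$ of $\mathbb P_N$ and within $(1-t)W$ of $\widehat{\mathbb P}_{\widehat N}$.

## B MISSING PROOFS

### B.1 Proof of Observation 1

We first record the duality for two balls, which is also needed for Theorem 2. Versions of it appear in Awasthi et al. (2022), Wang et al. (2024), Rychener et al. (2024) and Selvi et al. (2025). Define
$$V_{ij}:=\sup_{\xi\in\Xi}\big\{\ell_B(\xi)-\lambda d(\xi,\xi^i)-\widehat\lambda d(\xi,\widehat\xi^j)\big\},\qquad J(B,\lambda,\widehat\lambda):=\varepsilon\lambda+\widehat\varepsilon\widehat\lambda+\max_\pi\sum_{i,j}\pi_{ij}V_{ij},$$
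where $\pi$ ranges over distributions on $[N]\times[\widehat N]$ with uniform marginals.

**Lemma 1.** *Let $\alpha=0$ and $\sigma_0:=\min\{\varepsilon,\widehat\varepsilon,\sigma\}/2$. Then $F(B)=\min_{\lambda,\widehat\lambda\ge0}J(B,\lambda,\widehat\lambda)$. Moreover, $J\ge\sigma_0(\lambda+\widehat\lambda)$, and $J=\infty$ whenever $\lambda+\widehat\lambda<\operatorname{Lip}(B)$.*

*Proof.* Glue two optimal couplings along their common marginal. This shows that $\mathbb Q$ lies in the intersection exactly when there is a random triple $(\xi,i,j)$ with $\xi\sim\mathbb Q$, uniform $i$, uniform $j$, and
$$\mathbb E\,d(\xi,\xi^i)\le\varepsilon,\qquad\mathbb E\,d(\xi,\widehat\xi^j)\le\widehat\varepsilon.\tag{1}$$
Thus $F(B)$ is the supremum of a linear functional over a convex set of laws with finite first moments, subject to two linear constraints. It is finite because $\ell_B$ grows linearly.

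Since $(\varepsilon-\sigma_0)+(\widehat\varepsilon-\sigma_0)\ge W$, a mixture of the two centers satisfies both constraints with slack $\sigma_0$. Lagrange duality (Luenberger, 1969, §8.6) therefore holds with dual attainment, and the dual function is $J$. Evaluating the Lagrangian at the mixture gives $J\ge\sigma_0(\lambda+\widehat\lambda)$. The last claim follows from $\ell_B(x,y)\ge(\beta_c-\beta_y)^\top x$ by sending $x$ to infinity along a direction that attains the dual norm. ∎

The same argument with one constraint gives
$$F_1(B)=\min_{\lambda\ge\operatorname{Lip}(B)}\varepsilon\lambda+\frac1N\sum_i\sup_\xi\{\ell_B(\xi)-\lambda d(\xi,\xi^i)\}.$$
Each $\ell_B(\cdot,c)$ is $\operatorname{Lip}(B)$-Lipschitz, so the supremum over $x$ is attained at $x^i$. ∎

### B.2 Proof of Observation 2

The upper bound is immediate. Let $t:=\min\{1/2,\sigma/(2\varepsilon)\}$. Choose a mixture $\mathbb Q_0$ of the centers within $\varepsilon$ of $\mathbb P_N$ and within $\max\{W-\varepsilon,0\}$ of $\widehat{\mathbb P}_{\widehat N}$.

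For $\mathbb Q\in\mathfrak B_\varepsilon(\mathbb P_N)$, the distribution $t\mathbb Q+(1-t)\mathbb Q_0$ lies in the first ball. If $W\ge\varepsilon$, its distance to $\widehat{\mathbb P}_{\widehat N}$ is at most $W-\varepsilon+2t\varepsilon\le\widehat\varepsilon$. Otherwise, that distance is at most $t(W+\varepsilon)\le\varepsilon\le\widehat\varepsilon$. As the loss is nonnegative, $F(B)\ge t\,\mathbb E_{\mathbb Q}[\ell_B^\alpha]$. ∎

### B.3 Proof of Proposition 1

Dividing the features, the radii, $\alpha$ and $\kappa$ by $M$, and multiplying $B$ by $M$, leaves $F$ unchanged. We work in these units here and in Appendix B.4. Thus
$$\alpha\le1/(8C^3),\qquad K=\max\{1,2/\kappa\},\qquad\varepsilon=\widehat\varepsilon=\bar r+\sigma_G/2.$$

**Geometry.** Write $x=(x',x'')$ according to the two blocks in the table of Section 5. Define linear maps $T$ and $\iota$ and a linear functional $\omega$ as follows.

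- For $q=1$, let $Tx=x'$ and $\iota u=(u,-u)$, and let $\omega(x)$ be the sum of all entries of $x$.
- For $q=\infty$, let $Tx=x'+x''\mathbf 1$, $\iota u=(u,0)$ and $\omega(x)=x''$.

In both cases, substitution gives:

- **(a)** $\Gamma(h):=\|h\|_q-\omega(h)\ge\max\{0,-(Th)_e\}$ for every vector $h$ and coordinate $e$.
- **(b)** $Tx^v=s_v-f_v$, $\ T\widehat x^v=s_v+f_v$, and $\omega(\widehat x^v-x^v)=2r_v$.
- **(c)** $\|\iota u-x^v\|_q=\|\iota u-\widehat x^v\|_q=r_v$ for all $u\in X_v$.

By (c), $W\le2\bar r$, so the overlap is at least $\sigma_G$. All quantities in Definition 2 are therefore polynomial in $C$, also in the original units. Coupling each point with the two samples of its own class shows, again by (c):

- **(d)** If $y$ is uniform on $[C]$ and $u\in X_y$ almost surely, then the law of $(\iota u,y)$ lies in both balls.

**Proof of (i).** Let
$$w_v:=(\log\nu_v-\deg(v)\log C)\,e_0+(\log C)\,g_v,\qquad\beta_v:=T^\top w_v.$$
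Then $\|w_v\|_1\le2C\log C$, so the entries of $B$ are polynomially bounded. We have $\ell_B(x,y)=\tilde\ell(Tx,y)$, where
$$\tilde\ell(u,y):=\log\sum_c\exp(w_c^\top u)-w_y^\top u$$
is $(4C\log C)$-Lipschitz in $u$ for the $\ell_\infty$-norm.

Consider a vertex $u$ of the cube with $u_0=1$. The set $\{c:u\in X_c\}$ is independent. Its members satisfy $w_c^\top u=\log\nu_c$, and all other classes satisfy $w_c^\top u\le-2\log C$. Hence $\sum_c\exp(w_c^\top u)\le1+1/C$. By convexity, this holds at every point of the cube with $u_0=1$. Consequently,
$$\tilde\ell(u,y)\le\log(1/\nu_y)+1/C\qquad\text{for all }u\in X_y.\tag{2}$$

Now take any $\mathbb Q$ in the intersection and a triple $((x,y),i,j)$ as in (1). Define
$$Z:=\Gamma(x-x^i)+\Gamma(\widehat x^j-x)+\kappa\mathbb 1[y\ne i]+\kappa\mathbb 1[y\ne j].$$
This equals $d(\xi,\xi^i)+d(\xi,\widehat\xi^j)-\omega(\widehat x^j-x^i)$. As $i$ and $j$ are uniform, (b) gives $\mathbb EZ\le2\varepsilon-2\bar r=\sigma_G$. By (a) and (b),
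$$s_i-f_i-\Gamma(x-x^i)\mathbf 1\ \le\ Tx\ \le\ s_j+f_j+\Gamma(\widehat x^j-x)\mathbf 1.$$
The vectors $s_v\pm f_v$ have entries $\pm1$, so changing their index to $y$ changes each entry by at most $2$. Thus $Tx$ is within $\ell_\infty$-distance $KZ$ of $X_y$. An attack moves $Tx$ by at most $2\alpha$ in this norm.

We also have $\log(1/\nu_y)\le\log(1/\nu_i)+KZ\log C$, because $\mathbb 1[y\ne i]\le KZ$. Combining these bounds with (2),
$$\mathbb E_{\mathbb Q}[\ell^\alpha_B]\le\frac1C\sum_v\log\frac1{\nu_v}+\frac1C+(5K\sigma_G+8\alpha)\,C\log C\le\frac1C\sum_v\log\frac1{\nu_v}+\frac3C.$$

**Proof of (ii).** Let $\mu$ attain $H(G)$, and put $a_v:=\mu(\{I:v\in I\})>0$ and $\nu_v:=1/(Ca_v)$. Moving $\mu$ towards the point mass at an independent set $I$ changes the objective at rate $1-\nu(I)$. Optimality therefore gives $\nu(I)\le1$, and in particular $\nu\in[1/C,1]^C$. Since
$$\frac1C\sum_v\log(1/\nu_v)=\log C-H(G),$$
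part (i) yields the upper bound.

For the lower bound, note that $\mathbb E_\mu[\nu(I)]=\sum_va_v\nu_v=1$. Hence $\nu(I)=1$ for $\mu$-almost every $I$. Draw $I\sim\mu$, and then draw $y=v\in I$ with probability $\nu_v$. The label is uniform, so the law of $(\iota u^I,y)$ lies in both balls by (d). The prediction of any model depends only on $I$. By Gibbs' inequality, its expected loss is at least
$$\mathbb E_\mu\sum_{v\in I}\nu_v\log(1/\nu_v)=\log C-H(G).\qquad∎$$

### B.4 Proof of Proposition 2

Let $V_j$ be the vertex set of $G_j$. Define
$$D(v,w):=(\beta_w-\beta_v)^\top\iota(e_0+g_v+g_w),\qquad A_j:=\sum_{v\notin V_j}\ \sum_{w\in V_j}D(v,w).$$
Since $D(v,w)=-D(w,v)$, we have $\sum_jA_j=0$. We output an index $j$ with $A_j\ge0$.

For the analysis, fix an optimal coloring of $G_j$. Draw $w$ uniformly from $V_j$ and let $I$ be its color class. Let $S\subseteq I$ contain $w$, and contain each other vertex of $I$ independently with probability $1/2$. Every pair $(w,S)$ with $w\in S\subseteq I$ has probability $2^{1-|I|}/m$. Thus $w$ is uniform on $S$ given $S$.

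For $v\notin V_j$, put
$$u:=s_v+\sum_{c\in S}g_c-\sum_{c\in I\setminus S}g_c.$$
The summands have disjoint supports, so $u\in X_v$. For fixed $v$, the point $u$ is determined by $S$. The random signs cancel in expectation, giving $\mathbb E[u\mid w]=e_0+g_v+g_w$.

By the inequality of arithmetic and geometric means,
$$\ell_B(\iota u,v)\ge\log|S|+\frac1{|S|}\sum_{c\in S}(\beta_c-\beta_v)^\top\iota u.$$
Conditioning first on $S$ and then on $w$ shows that the last term has expectation
$$\mathbb E[(\beta_w-\beta_v)^\top\iota u]=\frac1m\sum_{w\in V_j}D(v,w).$$
Given $w$, the variable $|S|-1$ is binomial, and $\mathbb E[1/|S|\mid w]=(2-2^{1-|I|})/|I|$. Hence $\mathbb E[1/|S|]\le2\chi(G_j)/m$. Jensen's inequality yields $\mathbb E\log|S|\ge\log(m/(2\chi(G_j)))$.

Finally, draw the label $v$ uniformly from $[C]$. Use the point $u$ above if $v\notin V_j$, and use $u=s_v$ otherwise. By (d) and the nonnegativity of the loss,
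$$F(B)\ge\frac{C-m}{C}\log\frac m{2\chi(G_j)}+\frac{A_j}{Cm}.$$
As $C=km$ and $A_j\ge0$, the claim follows. ∎

### B.5 Proof of Theorem 1

**Equalizing graph sizes.** Apply Fact 1 with $\gamma=\delta/8$, and suppose that it returns a graph with $m_0$ vertices. Given any $m\ge m_0$, take its smallest lexicographic power with at least $m$ vertices, which has at most $m^2$ vertices. Keep any $m$ of them.

Under lexicographic products, $\operatorname{ind}$ is multiplicative and $\chi$ is submultiplicative. Neither increases when vertices are deleted. We thus obtain, in polynomial time, a graph on exactly $m$ vertices with
$$\chi\le m^{\delta/4}\ \text{ if the formula is satisfiable},\qquad\operatorname{ind}\le m^{\delta/4}\ \text{ otherwise}.\tag{3}$$
Let $k:=\lceil4/\delta\rceil$. We always take $m$ large enough that $(\delta/4)\log m\ge\log(2k)+1$.

**Proof of (i).** Use the instance of this graph, with $C=m$. For a satisfiable formula, Proposition 1(ii) gives $\mathrm{OPT}\ge\log C-\log\chi\ge(1-\delta)\log C$. For an unsatisfiable one, Proposition 1(i) with $\nu_v=1/\operatorname{ind}$ gives $\mathrm{OPT}_L\le(\delta/4)\log C+3/C\le\delta\log C$.

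**Proof of (ii).** Suppose that such an algorithm exists. We first show how to delete one of any $k$ formulas without changing whether at least one of them is satisfiable.

Build graphs $G_1,\dots,G_k$ satisfying (3) with a common $m$. Run the algorithm, for at most its time bound, on the instance of their disjoint union. If it returns a model $B$, delete the formula whose index $j$ is given by Proposition 2. Otherwise, delete any formula.

The deletion can matter only if exactly one formula is satisfiable. In that case, put $\nu_v:=1/(k\operatorname{ind}(G_l))$ for each vertex $v$ of $G_l$. Proposition 1(i) gives
$$\mathrm{OPT}_L\le\log k+\frac\delta4\log m+\frac1k\log m+1\le\delta\log C.$$
The algorithm therefore returns $B$ with $F(B)\le(1-\delta)\log C$. If the $j$-th formula were the satisfiable one, Proposition 2 would give
$$F(B)\ge(1-\delta/2)\log m-\log2>(1-\delta)\log m+\log k\ge(1-\delta)\log C.$$
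This is a contradiction, so the satisfiable formula survives.

To decide a formula, start with a list containing only that formula. For each variable in turn, replace every list member by its two restrictions. Then apply the deletion step until fewer than $k$ members remain. The list never exceeds $2k$ members, and it contains a satisfiable member exactly when the input is satisfiable. After the last variable, all members are constants. This takes polynomial time, so P = NP. ∎

### B.6 Proof of Theorem 2

Put $r:=\min\{2,q\}$ and $R:=\max\{2,q\}$, so that $1<R^\star\le2\le r^\star$. Constants $A,A_1,A_2,\dots$ depend only on $q$. We begin with a scalar sampling inequality whose constant is independent of the two centers and their weights.

**Lemma 2.** *Let $\varphi(x)=\mu|x-a|^q+\widehat\mu|x-\widehat a|^q$ on $\mathbb R$, where $\mu,\widehat\mu\ge0$ are not both zero. Let $Z$ be a finitely supported random variable with mean $z$. Let $\bar Z$ be the average of $k\ge2$ independent copies, and let $\bar x:=(\varphi^*)'(\bar Z)$. Then*
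$$\varphi^*(z)-\mathbb E[z\bar x-\varphi(\bar x)]\le A\,k^{1-R^\star}\big(\mathbb E\varphi^*(Z)-\varphi^*(z)\big).$$

*Proof.* Let $x_0:=(\varphi^*)'(z)$, $\ \Phi(h):=\varphi(x_0+h)-\varphi(x_0)-zh$, and $\Psi:=\Phi^*$. Both $\Phi$ and $\Psi$ are convex, nonnegative and zero at the origin.

Put $Y:=Z-z$ and $\bar Y:=\bar Z-z$. The bracket on the right equals $\mathbb E\Psi(Y)$, and the left side equals $\mathbb E\Phi(\Psi'(\bar Y))$. Since $\Phi(\Psi'(t))=t\Psi'(t)-\Psi(t)\le\Psi(2t)$, it suffices to bound $\mathbb E\Psi(2\bar Y)$.

*Growth of $\Phi$.* We use the standard estimate that $|b+h|^q-|b|^q-q\operatorname{sign}(b)|b|^{q-1}h$ is within constant factors of $h^2(|b|+|h|)^{q-2}$. To verify it, normalize $|b|+|h|=1$. The ratio is continuous and positive for $h\ne0$, and it tends to $q(q-1)/2$ as $h\to0$. Applying the estimate to both terms of $\varphi$ gives, for some $A_1\ge1$ and all real $s$ with $|s|\ge1$,
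$$A_1^{-1}|s|^r\,\Phi(h)\le\Phi(sh)\le A_1|s|^R\,\Phi(h).$$

*Growth of $\Psi$.* For $\rho\ge1$, write
$$\Psi(st)=\sup_h\{|s|\rho\,th-\Phi(\operatorname{sign}(s)\rho h)\}.$$
The choice $\rho=(A_1|s|)^{1/(r-1)}$ gives $\Psi(st)\le|s|\rho\,\Psi(t)$. If $|s|\ge A_1$, the choice $\rho=(|s|/A_1)^{1/(R-1)}$ gives $\Psi(st)\ge|s|\rho\,\Psi(t)$. For $1\le|s|\le A_1$, use $\Psi(st)\ge\Psi(\operatorname{sign}(s)t)$ and the upper bound with $s=-1$. Altogether,
$$A_2^{-1}|s|^{R^\star}\Psi(t)\le\Psi(st)\le A_2|s|^{r^\star}\Psi(t)\qquad(|s|\ge1).\tag{4}$$

*Averaging.* Let $Y_1,\dots,Y_k$ be the centered copies, let $\zeta_1,\dots,\zeta_k$ be independent uniform signs, and let $S:=(\sum_lY_l^2)^{1/2}$. Symmetrization gives
$$\mathbb E\Psi(2\bar Y)\le\mathbb E\Psi\Big(\frac4k\sum_l\zeta_lY_l\Big).$$
Condition on the $Y_l$, assuming $S>0$ as the other case is trivial. By (4) and monotonicity on each half-line, $\Psi(sS/k)\le A_2\max\{1,|s|\}^{r^\star}\Psi(S/k)$ for all real $s$. Take $s=4\sum_l\zeta_lY_l/S$. Khintchine's inequality then bounds the conditional expectation by $A_3\Psi(S/k)$.

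The indices with $|Y_l|\ge S/k$ account for at least half of $S^2$. Summing (4) over them and using $R^\star\le2$,
$$\sum_l\Psi(Y_l)\ge A_2^{-1}k^{R^\star}\Psi(S/k)\sum_{l:\,|Y_l|\ge S/k}(Y_l/S)^2\ge\frac{k^{R^\star}}{2A_2}\Psi(S/k).$$
Hence $\mathbb E\Psi(2\bar Y)\le2A_2A_3k^{1-R^\star}\mathbb E\Psi(Y)$. ∎

**Lemma 3.** *Let $\ell(x)=\log\sum_{c\in[C]}\exp(z_c^\top x)$ and $\varphi(x)=\mu\|x-a\|_q^q+\widehat\mu\|x-\widehat a\|_q^q$ on $\mathbb R^n$, with $\mu,\widehat\mu$ and $k$ as in Lemma 2. There are $c_1,\dots,c_k\in[C]$ such that $\bar x:=\nabla\varphi^*(\frac1k\sum_lz_{c_l})$ satisfies*
$$\ell(\bar x)-\varphi(\bar x)\ge\max_x\{\ell(x)-\varphi(x)\}-Ak^{1-R^\star}\log C.$$

*Proof.* For a distribution $\theta$ on $[C]$, let $h(\theta)$ be its entropy and let $z_\theta:=\sum_c\theta_cz_c$. Since $\ell(x)=\max_\theta\{h(\theta)+z_\theta^\top x\}$,
$$\max_x\{\ell(x)-\varphi(x)\}=\max_\theta\{h(\theta)+\varphi^*(z_\theta)\}.$$
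Let $\theta$ be a maximizer. Comparing it with each point mass gives
$$\sum_c\theta_c\varphi^*(z_c)-\varphi^*(z_\theta)\le h(\theta)\le\log C.$$
Draw $c_1,\dots,c_k$ independently from $\theta$. As $\varphi$ is separable, we may sum Lemma 2 over the coordinates to get
$$\mathbb E[z_\theta^\top\bar x-\varphi(\bar x)]\ge\varphi^*(z_\theta)-Ak^{1-R^\star}\log C.$$
Since $\ell(\bar x)\ge h(\theta)+z_\theta^\top\bar x$, some outcome satisfies the claim. ∎

We now prove the theorem. Below, "polynomial" refers to $L$ and $1/\delta$.

**A bounded dual problem.** Put $\eta:=(\delta/4)\log C$ and $\Lambda:=3L\log C$. Let $\mathcal D$ be the convex set of triples $(B,\lambda,\widehat\lambda)$ such that
$$B\in[-L,L]^{n\times C},\qquad\lambda,\widehat\lambda\in[0,\Lambda],\qquad\lambda+\widehat\lambda\ge\operatorname{Lip}(B)+\eta/L.$$
By Lemma 1, the optimal multipliers of a model attaining $\mathrm{OPT}_L$ satisfy $\operatorname{Lip}(B)\le\lambda+\widehat\lambda\le2L\log C$. Raising $\lambda$ by $\eta/L$ raises $J$ by at most $\eta$. Hence $\min_{\mathcal D}J\le\mathrm{OPT}_L+\eta$.

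**Approximating $V_{ij}$.** Fix a point of $\mathcal D$, a pair $(i,j)$ and a label $y$. Let $g(x):=\lambda\|x-x^i\|_q+\widehat\lambda\|x-\widehat x^j\|_q$. The Lipschitz bound and the triangle inequality give
$$\ell_B(x,y)-g(x)\le\ell_B(x^i,y)-g(x^i)+2\Lambda\|x^i-\widehat x^j\|_q-(\eta/L)\|x-x^i\|_q.\tag{5}$$
Thus a maximizer $x^\circ$ exists, and all $\eta$-maximizers have polynomial norm.

For $\rho,\widehat\rho>0$, Young's inequality yields
$$g(x)\le\frac{\lambda\|x-x^i\|_q^q}{q\rho^{q-1}}+\frac{\widehat\lambda\|x-\widehat x^j\|_q^q}{q\widehat\rho^{\,q-1}}+\frac{\lambda\rho+\widehat\lambda\widehat\rho}{q^\star}.\tag{6}$$
Let $\rho$ and $\widehat\rho$ range over the positive multiples of $\tau:=\eta/(4\Lambda)$, up to a polynomial bound obtained from (5). For one such pair, $\rho$ and $\widehat\rho$ exceed the respective distances of $x^\circ$ to $x^i$ and $\widehat x^j$ by amounts in $[0,\tau]$. At $x^\circ$, the right side of (6) is then at most $\lambda\rho+\widehat\lambda\widehat\rho\le g(x^\circ)+\eta/2$.

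Choose $k=\mathcal O_q(\delta^{-\max\{1,q-1\}})$ with $k\ge2$ and $Ak^{1-R^\star}\le\delta/8$. For each grid pair, enumerate the $C^k$ points of Lemma 3, taking $z_c=\beta_c-\beta_y$ and letting $\varphi$ be the first two terms of (6). Each point is found by solving $n$ monotone scalar equations. By (6) and Lemma 3, the best point is an $\eta$-maximizer of $\ell_B(\cdot,y)-g$. Repeating over $y$ gives a point $\xi_{ij}$ that attains $V_{ij}$ within $\eta$.

**Minimizing $J$.** At a query point $P\in\mathcal D$, compute all $\xi_{ij}$ and solve the transportation problem for $\pi$ with the values they attain. Freezing $\pi$ and the $\xi_{ij}$ in the definition of $J$ gives an explicit smooth convex function $J_P\le J$ with $J_P(P)\ge J(P)-\eta$.

Run the ellipsoid method. Outside $\mathcal D$, cut with a violated constraint. At $P\in\mathcal D$, cut with $\nabla J_P(P)$. If this gradient vanishes, then $J_P(P)\le\min_{\mathcal D}J$ and we stop. Any point $P'$ removed by a gradient cut satisfies $J(P')\ge J_P(P')\ge J_P(P)$.

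The set $\mathcal D$ has polynomial diameter and contains a ball of inverse polynomial radius around $(0,\Lambda/2,\Lambda/2)$. By (5), $J$ is polynomially bounded on $\mathcal D$. Shrinking $\mathcal D$ towards a minimizer by an inverse polynomial factor therefore gives a set on which $J\le\min_{\mathcal D}J+\eta$.

After polynomially many steps, the ellipsoid has smaller volume than this set, so a gradient cut has removed one of its points. The query $P=(B,\lambda,\widehat\lambda)$ with the smallest value $J_P(P)$ then satisfies
$$F(B)\le J(P)\le U:=J_P(P)+\eta\le\mathrm{OPT}_L+3\eta.$$
All steps consist of scalar bisection, evaluation of elementary functions and linear programming. The remaining tolerance $\eta$ covers rounding to polynomially many bits, with $U$ rounded upwards, as in Grötschel et al. (1988). ∎
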